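\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem,float,algorithm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fis}{\mathcal{R}_{\mathrm{Fisher}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\renewcommand{\hat}{\widehat}

\title{Gradient Adjusted Spectral Clustering\\ for Mixture Models with Non-Gaussian Factors}
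\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of high-dimensional data that are strongly correlated through latent factors of unknown distribution. We propose Gradient Adjusted Spectral Clustering (GASC), a polynomial-time algorithm that tells factors from clusters by connectedness. We assume a fixed number $K$ of clusters with comparable weights and separations, a well-conditioned idiosyncratic covariance, and, in each cluster, sub-exponential tails and a Poincar\'e inequality. The factors may have any strength, they need not be perpendicular to the centroids, and their number $r$ may be as large as the dimension $d$. Their distribution may change from cluster to cluster. Suppose that the centroids are affinely independent and that their squared Mahalanobis separation exceeds a constant multiple of the Poincar\'e constant. Then, from $\widetilde O(d+r^2)$ samples, GASC attains the error of Fisher's linear rule with known parameters, up to a unit shift of the margin and a small remainder. If the centroids span only $k$ dimensions and the separation exceeds a power of the Poincar\'e constant, then $\widetilde O(d+r^{K-k+1})$ samples suffice when the clusters are translates of each other, and one more power of $r$ suffices in general. For collinear centroids the exponent $K$ is the one believed to be optimal in polynomial time even for Gaussians. In particular, any mixture of two log-concave distributions with weights bounded below and squared Mahalanobis separation at least $C\log(2d)$ can be clustered in polynomial time from $\widetilde O(d^2)$ samples, however ill-conditioned it is.
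\end{abstract}

\section{Introduction}

\subsection{Overview}

High-dimensional measurements usually vary for two reasons: the population consists of several groups, and the coordinates move together under common factors. Both produce large principal components. A clustering method has to decide which is which.

Tang, Jana and Fan \cite{TJF} make this decision by size. Their Factor Adjusted Spectral Clustering (FASC) removes the top $r$ principal components and clusters the remainder. It has an exponentially small mislabeling rate when $r$ is bounded and known, every factor is stronger than the cluster signal, and the loadings are nearly perpendicular to the centroids. The factors need not be Gaussian. Another line of work makes the decision by shape: if the factors are Gaussian, then a non-Gaussian direction must come from the clusters. In this way Davis, D\'iaz and Wang \cite{DDW} cluster two symmetric Gaussians with an arbitrary covariance in polynomial time from $\widetilde O(d^2)$ samples. For non-Gaussian mixtures they analyze a $k$-means program for which no efficient solver is known.

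This leaves a basic question. \emph{Can we cluster efficiently when we know neither the size nor the distribution of the factors, and there are many of them?} Some condition is needed, since a two-valued factor is just another cluster label. We show that, for regular and well-separated mixtures, it is enough that each cluster be connected in the sense of a Poincar\'e inequality. For two clusters, the resulting sample size is no larger, up to logarithms, than the conjectured optimum in the Gaussian case.

A toy example shows the idea. Suppose that, after an unknown invertible linear map,
\[
x=(t,f)\in\R^{1+r},\qquad t=y+\delta\eta,
\]
where $y$ is a random sign, $\eta\sim\mathcal N(0,1)$, $\delta$ is small, and $f$ is a centered isotropic vector, all independent. Second moments do not identify the direction of $t$. Reweighting the whitened points by their length, as in \cite{BV,DDW}, need not help either: if $f$ is uniform on a sphere and $\delta=0$, all points have the same length. Now take the cubic $p=(3t-t^3)/2$. It is close to $y$, and its gradient nearly vanishes on both clusters, so
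\[
\frac{\Cov(t,p)^2}{\E\|\nabla p\|^2}\sim\frac1{9\delta^2}\qquad(\delta\to0).
\]
If each cluster has Poincar\'e constant $\kappa$, then for every unit vector $v$ and \emph{every} smooth function $p$,
\[
\frac{\Cov(v^\top f,p)^2}{\E\|\nabla p\|^2}\le\frac{\E\Var(p\mid y)}{\E\|\nabla p\|^2}\le\kappa .
\]
The maximum of this ratio over all cubics is a quadratic form in the direction. When $\delta^{-2}\gg\kappa$, its top eigenvector is therefore close to the direction of the clusters. \emph{Gradient Adjusted Spectral Clustering} (GASC) uses this form in place of the covariance matrix.

Our results hold for a fixed number $K$ of clusters, under the tail, connectedness and regularity conditions in Assumptions \ref{as:model}--\ref{as:reg}. Let $\Delta$ be the smallest Mahalanobis distance between two centroids.
\begin{itemize}
\item If the centroids are affinely independent and $\Delta^2\gtrsim\kappa$, then GASC needs $\widetilde O(d+r^2)$ samples (Theorem \ref{thm:full}). The clusters may have different distributions. Under our assumptions the order $\kappa$ cannot be improved by any method (Proposition \ref{prop:sharp}).
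\item If the centroids span $k$ dimensions and $\Delta$ exceeds a power of $\kappa$, then GASC needs $\widetilde O(d+r^{K-k+1})$ samples for clusters that are translates of each other, and $\widetilde O(d+r^{K-k+2})$ in general (Theorem \ref{thm:general}).
\item In both cases the error is essentially that of Fisher's rule with known parameters. For strictly sub-Gaussian clusters it is $O(e^{-\Delta^2/8})+n^{-10}$, with the optimal constant $1/8$.
\end{itemize}
The choice $r=d$ is allowed and puts no restriction on the covariance. It gives a polynomial-time algorithm for ill-conditioned mixtures of log-concave distributions (Corollary \ref{cor:lc}).

Section \ref{sec:setup} gives the model, Section \ref{sec:method} the algorithm, and Section \ref{sec:theory} the guarantees. Section \ref{sec:sketch} outlines the argument. Complete proofs are in Appendices \ref{app:main}--\ref{app:cor}. The paper is theoretical and reports no experiments.

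\subsection{Related works}

For mixtures with a factor structure, the closest work after \cite{TJF} is that of Liu, Yu, Zhao and Zhou \cite{LYZZ}. They also separate factors from clusters without comparing their sizes, using the covariance of nearby pairs of points and a local non-degeneracy condition on the factors. Their number of factors is fixed, their factors are independent of the labels, and their signal grows as a power of the dimension. They allow $d\gg n$, which we do not. Sharp exponents for anisotropic Gaussian mixtures are obtained in \cite{CZ,HG} by iterative refinement from a good initial clustering. Our last step is a refinement of this kind. The new difficulty is the initial clustering.

Log-concave and Poincar\'e mixtures have been clustered efficiently under \emph{Euclidean} separation, that is, when the distances between centroids exceed the largest standard deviation of a cluster \cite{KSV,KSS,LL}. Strong factors violate this condition. Affine-invariant clustering was introduced by Brubaker and Vempala \cite{BV} for Gaussians. Non-Gaussian results have relied on special structure, such as elliptical symmetry with excess kurtosis \cite{WYD}, a symmetric product structure \cite{CV}, or sum-of-squares certificates of anti-concentration \cite{BK}. Such certificates are available for rotationally invariant laws and, in quasi-polynomial time, for certain product laws and $\ell_p$ balls \cite{BKRTV}. The sum-of-squares methods also handle outliers and clusters that differ only in covariance, which we do not. We are not aware of an earlier polynomial-time guarantee under Mahalanobis separation for general log-concave clusters, even when $K=2$.

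Several ideas that we use are known. The fact that functions of small Dirichlet energy are nearly constant on connected clusters underlies Laplacian spectral clustering; see \cite{GHH}, and \cite{KLV} for mixtures of Poincar\'e distributions. Estimating the Dirichlet form on a space of test functions is studied in \cite{PBLRS,CB}. The maximum of our ratio over all functions is a squared $H^{-1}$ norm, which appears in the construction of Stein kernels \cite{CFP}. Multiplying two independent estimates to remove a bias is a form of diagonal deletion \cite{AFW}. Our contribution is to show that, after whitening, polynomials of bounded degree expose the clusters, and that they do so from fewer samples than there are test polynomials.

\section{Problem setup}\label{sec:setup}

\subsection{Notations}

We write $[K]=\{1,\dots,K\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\rF$ is the Frobenius norm of a matrix or tensor. For a random variable, $\|X\|_{L^t}=(\E|X|^t)^{1/t}$. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order and are zero beyond the dimension. The space of real polynomials of degree at most $j$ is $\cP_j$, and $\nabla^jp$ is the full tensor of $j$th derivatives. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the number $A$ introduced below. The notation $\widetilde O$ hides powers of $\kappa\log n$.

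\subsection{Mixture model with factor structure}

We observe $n$ independent copies of
\begin{equation}\label{eq:model}
x=\mu_y+e\in\R^d,\qquad \PP(y=a)=\pi_a\quad(a\in[K]),\qquad \E[e\mid y]=0,
\end{equation}
where $K\ge2$. The main example is $e=Bf+\epsilon$, with loadings $B\in\R^{d\times r}$, factors $f$ and idiosyncratic noise $\epsilon$. Define the within-cluster, between-cluster and total covariances
\[
W=\Cov(e)\succ0,\qquad G=\Cov(\mu_y),\qquad T=W+G,
\]
and put
\[
k=\operatorname{rank}(G),\qquad s=K-k+1 .
\]
Thus $s=2$ for affinely independent centroids and $s=K$ for collinear ones. Fix a constant $A\ge2$.

\begin{assumption}[Model]\label{as:model}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\pi_a\ge1/A$ for all $a$. In particular $K\le A$.
\item $\lambda_{r+1}(W)\le A\lambda_d(W)$.
\item $\|v^\top e\|_{L^t}\le At\,(v^\top Wv)^{1/2}$ for all $v\in\R^d$ and $t\ge2$.
\end{enumerate}
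\end{assumption}

\begin{assumption}[Connectedness]\label{as:conn}
There is $\kappa\ge1$ such that every $p\in\cP_{s+1}$, evaluated at the whitened point $T^{-1/2}x$, satisfies
\begin{enumerate}[label=(\alph*)]
\item $\Var(p\mid y=a)\le\kappa\,\E[\|\nabla p\|^2\mid y=a]$ for all $a\in[K]$;
\item $\|p-\E p\|_{L^t}\le(\kappa t)^{s+1}\big(\Var p+\sum_{j\ge1}\E\|\nabla^jp\|_\rF^2\big)^{1/2}$ for all $t\ge2$.
\end{enumerate}
\end{assumption}

A distribution has \emph{Poincar\'e constant} at most $\kappa_0$ if $\Var g\le\kappa_0\E\|\nabla g\|^2$ for all locally Lipschitz $g$. This one condition implies both parts of Assumption \ref{as:conn}.

\begin{lemma}\label{lem:poincare}
Suppose that Assumption \ref{as:model}(a) holds and that, for each $a$, the law of $T^{-1/2}x$ given $y=a$ has Poincar\'e constant at most $\kappa_0$, where $\kappa_0\ge1$. Then Assumption \ref{as:conn} holds with $\kappa=2A\kappa_0$.
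\end{lemma}

\begin{remark}
Assumption \ref{as:model}(b) is the only place where the factor structure enters. It holds if $W=BB^\top+\Sigma_\epsilon$ and $\Sigma_\epsilon$ has condition number at most $A$. It stays true when $r$ is overstated, and it is void when $r=d$. Assumption \ref{as:conn} is affine invariant, so it says nothing about the size or direction of the loadings. The number $\kappa$ may grow with $n$.
\end{remark}

\paragraph{Mislabeling rate.}
For a classifier $\hat c:\R^d\to[K]$, let
\[
\err(\hat c)=\min_\tau\PP\big(\hat c(x)\ne\tau(y)\big),
\]
where $\tau$ ranges over the permutations of $[K]$ and $(x,y)$ is a new draw. For two label vectors, $\mathcal M(\hat{\mathbf y},\mathbf y)$ is the smallest fraction of disagreements over all permutations. The Mahalanobis separations are
\[
\Delta_{ab}^2=(\mu_a-\mu_b)^\top W^{-1}(\mu_a-\mu_b),\qquad \Delta=\min_{a\ne b}\Delta_{ab}.
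\]
Our benchmark is
\[
\Fis=\sum_{a\ne b}\pi_a\,\PP\Big((\mu_b-\mu_a)^\top W^{-1}e\ge\tfrac12\Delta_{ab}^2-1\ \Big|\ y=a\Big).
\]
Without the term $-1$, this is the sum of the pairwise errors of Fisher's linear rule when $W$ and the centroids are known.

\section{Method: Gradient Adjusted Spectral Clustering (GASC)}\label{sec:method}

Divide the sample into $\lceil2\log n\rceil$ batches of equal size $2m$, with $m$ as large as possible. Each empirical quantity below is computed on a new batch. After the first step, the algorithm works with a linear image $z\in\R^q$ of $x$. For a batch $z_1,\dots,z_{2m}$, let $\hat\E$ denote the average. For a region $R\subseteq\R^q$, put
\[
\hat\Gamma_R(g,h)=\frac1{2m}\sum_{i=1}^m\one_R(z_{2i-1})\one_R(z_{2i})\big(g(z_{2i-1})-g(z_{2i})\big)\big(h(z_{2i-1})-h(z_{2i})\big).
\]
We drop the subscript when $R=\R^q$; then $\hat\Gamma$ is an unbiased estimate of the covariance. For vectors of functions, $\hat\Gamma_R(\psi,\phi)$ is the matrix with entries $\hat\Gamma_R(\psi_i,\phi_j)$. Finally, let
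\[
\hat S(p)=\sum_{j\ge1}\hat\E\|\nabla^jp\|_\rF^2,\qquad \hat N(p)=\hat\Gamma(p,p)+\hat S(p).
\]
Both are positive definite quadratic forms on polynomials modulo constants.

\begin{algorithm}[H]
\caption{Gradient adjusted matrix}\label{alg:H}
\begin{enumerate}[leftmargin=*]
\item \textbf{Input:} a region $R$, a number $\lambda>0$, and a vector $\psi$ of polynomials in $\cP_{s-1}$.
\item Compute a basis $\phi$ of $\cP_{s+1}$ modulo constants that is orthonormal for
\[
\hat D(p)=\hat\E\big[\one_R\|\nabla p\|^2\big]+\lambda\hat N(p).
\]
\item Compute $\hat\Gamma_R(\psi,\phi)$ on two further batches. Call the results $\hat M_1$ and $\hat M_2$.
\item \textbf{Output:} $\hat H=(\hat M_1\hat M_2^\top+\hat M_2\hat M_1^\top)/2$.
\end{enumerate}
\end{algorithm}

In the full algorithm, $C_0$ is a large constant that depends only on $A$.

\begin{algorithm}[H]
\caption{Gradient Adjusted Spectral Clustering (GASC)}\label{alg:gasc}
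\textbf{Input:} the sample and $K,k,r,\kappa,A$.
\begin{enumerate}[leftmargin=*]
\item \emph{Reduction.} Estimate $T$ by $\hat T=\frac1{2m}\sum_i(x_{2i-1}-x_{2i})(x_{2i-1}-x_{2i})^\top$. Let $q=\min(d,r+K)$, and let $\hat V,\hat\Lambda$ hold the top $q$ eigenvectors and eigenvalues of $\hat T$. Set $z=\hat\Lambda^{-1/2}\hat V^\top x$.
\item \emph{Initial clustering.}
\begin{enumerate}[label=(\alph*)]
\item If $k=K-1$, run Algorithm \ref{alg:H} with $R=\R^q$, $\lambda=1/(C_0\kappa)$ and $\psi(z)=z$. Let $\hat O$ hold the top $k$ eigenvectors of $\hat H$. Run a constant-factor approximation to $K$-means \cite{KMNPSW} on $\hat O^\top z$, and classify by the nearest center.
\item If $k<K-1$, start from the single cell $\R^q$. For $j=1,\dots,K-1$, put $\lambda=\lambda^{(j)}=(C_0\kappa)^{-(100K)^{K-j}}$ and do the following.
\begin{itemize}[leftmargin=*]
\item For each cell $R$, compute a basis $\psi$ of $\cP_{s-1}$ modulo constants that is orthonormal for $\hat\Gamma_R+\lambda\hat N$, and run Algorithm \ref{alg:H}.
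\item Select the cell $R$ with the largest $\lambda_1(\hat H)$. Put $\hat g=\hat u^\top\psi$, where $\hat u$ is a top unit eigenvector of its matrix $\hat H$.
\item Split $R$ into $R\cap\{\hat g\le t\}$ and $R\cap\{\hat g>t\}$. Choose $t$ to minimize the empirical mass of $R\cap\{|\hat g-t|\le\lambda^{1/8}\}$, subject to both parts having empirical mass at least $1/(2A)$.
\end{itemize}
Classify by the final $K$ cells.
\end{enumerate}
\item \emph{Refinement.} Repeat $\lceil\log n\rceil$ times: label a batch by the current classifier, compute its class means $\hat\mu_a\in\R^d$, and classify by the nearest $\hat\mu_a$ in the norm $\|\hat T^{-1/2}\cdot\|$.
\item \emph{Fisher step.} Label one more batch, and compute its class means $\hat\mu_a$ and its pooled within-class covariance $\hat W$.
\end{enumerate}
\textbf{Output:} $\hat c(x)=\arg\min_a\|\hat W^{-1/2}(x-\hat\mu_a)\|$.
\end{algorithm}

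\begin{remark}
Step 1 keeps the leading principal components, whereas FASC deletes them. For this reason an upper bound on the number of factors is enough. An upper bound on $\kappa$ is enough as well. At the sample sizes below, $\dim\cP_{s+1}\le n^2$, so GASC runs in time polynomial in $n$. If a step is undefined, the algorithm returns an arbitrary classifier.
\end{remark}

\section{Theory}\label{sec:theory}

\subsection{Main results}

The next condition is the affine-invariant form of the regularity condition on the centroids in \cite{TJF}. For $K=2$ it follows from Assumption \ref{as:model}(a) after doubling $A$.

\begin{assumption}[Regularity]\label{as:reg}
$\max_{a,b}\Delta_{ab}\le A\Delta$ and $\lambda_k(W^{-1/2}GW^{-1/2})\ge\Delta^2/A$.
\end{assumption}

\begin{theorem}[Affinely independent centroids]\label{thm:full}
There is a constant $C=C(A)$ with the following property. Suppose that Assumptions \ref{as:model}--\ref{as:reg} hold with $k=K-1$, that $n\ge C$, and that
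\[
\Delta^2\ge C\kappa,\qquad n\ge(\kappa\log n)^C(d+r^2).
\]
Then, with probability at least $1-n^{-10}$, the output of GASC satisfies
\begin{equation}\label{eq:main}
\err(\hat c)\le\Fis+e^{-\Delta^2}+n^{-10}.
\end{equation}
\end{theorem}

\begin{theorem}[Centroids of lower rank]\label{thm:general}
There is a constant $C=C(A)$ with the following property. Suppose that Assumptions \ref{as:model}--\ref{as:reg} hold with $k<K-1$. Put $s_*=K-k+1$ if $e$ is independent of $y$, and $s_*=K-k+2$ otherwise. If $n\ge C$ and
\[
\Delta\ge(C\kappa)^C,\qquad n\ge(\kappa\log n)^C(d+r^{s_*}),
\]
then \eqref{eq:main} holds with probability at least $1-n^{-10}$.
\end{theorem}

Assumption \ref{as:model}(c) always gives $\Fis\le Ce^{-c\Delta}$. Suppose further that the clusters are sub-Gaussian, in the sense that $\E[\exp(v^\top e)\mid y]\le\exp(Lv^\top Wv/2)$ for all $v$ and some $L\ge1$. Then Chernoff's bound gives
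\begin{equation}\label{eq:subg}
\Fis\le K\exp\Big(-\frac{(\Delta^2/2-1)^2}{2L\Delta^2}\Big)\le2K\exp\Big(-\frac{\Delta^2}{8L}\Big).
\end{equation}
The strictly sub-Gaussian class $L=1$ contains the Gaussian mixtures with a common covariance, for which the constant $1/8$ is minimax optimal \cite{CZ}.

\begin{remark}[Labeling the sample]
Given $2n$ points, train one classifier on each half and use it to label the other half. Align the two classifiers by maximizing their agreement on a batch that neither has used. Both have error below a small constant, so by Hoeffding's inequality the alignment is correct with probability at least $1-n^{-10}$. Hence
\[
\E\mathcal M(\hat{\mathbf y},\mathbf y)\le\Fis+e^{-\Delta^2}+4n^{-10}.
\]
In the sub-Gaussian case with fixed $L$, all labels are thus recovered with probability tending to one once $\Delta^2\ge(8L+\delta)\log n$ for a fixed $\delta>0$.
\end{remark}

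\subsection{Implications for factor models}

\begin{corollary}\label{cor:factor}
Let $e=Bf+\Sigma_\epsilon^{1/2}\eta$, where $B\in\R^{d\times r}$, $\E[f\mid y]=0$, $\Cov f=I_r$, and $\eta$ is centered, isotropic and independent of $(y,f)$. Suppose that the laws of $\eta$ and of $f$ given $y=a$ have bounded Poincar\'e constants, that $\Sigma_\epsilon$ has a bounded condition number, and that the weights are bounded below. Then Assumptions \ref{as:model} and \ref{as:conn} hold with bounded $A$ and $\kappa$, whatever $B$ is. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $P_B$ is the projection onto the range of $B$, then $\Delta_{ab}^2\ge\|(I-P_B)(\mu_a-\mu_b)\|^2/\|\Sigma_\epsilon\|$.
\item If $\eta$ is Gaussian, $\Sigma_\epsilon=\sigma^2I$, $\Delta\to\infty$ and $\max_{a,b}\|\mu_a-\mu_b\|/\sigma_r(B)\to0$, then $\Fis\le\exp(-(1-o(1))\Delta^2/8)$.
\end{enumerate}
\end{corollary}

Under Assumption \ref{as:reg}, a large constant separation is therefore enough in this model. Pervasive factors, weak factors, factors of very unequal sizes and factors exactly as strong as the cluster signal are all covered by the same sample size. By (a), $\Delta^2$ is at least a constant multiple of the signal-to-noise ratio of \cite{TJF} whenever the angle between the loading space and the centroid space is bounded away from zero. By (b), pervasive factors give the Gaussian exponent even if they have only exponential tails. Nonlinear factors $f=\Phi_y(g)$, with $g$ standard Gaussian and each $\Phi_a$ Lipschitz, satisfy the Poincar\'e condition.

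The two sets of assumptions are not nested. FASC allows discrete factors, provided that they dominate the cluster signal.

\subsection{Implications for log-concave mixtures}

\begin{corollary}\label{cor:lc}
Let $x$ follow a mixture of a fixed number $K$ of log-concave densities on $\R^d$. Suppose that the weights are bounded below and, if $K\ge3$, that Assumption \ref{as:reg} holds. With probability at least $1-n^{-10}$, GASC with $r=d$ has error at most $Ce^{-c\Delta}+n^{-10}$, provided that $n\ge C$ and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $k=K-1$, $\Delta^2\ge C\log(2d)$ and $n\ge d^2\log^Cn$;
\item $\Delta\ge(C\log(2d))^C$ and $n\ge d^{K-k+2}\log^Cn$.
\end{enumerate}
In (b), the exponent $K-k+1$ suffices if the densities are translates of each other.
\end{corollary}

The non-Gaussian mixtures in \cite{DDW} consist of translates of one distribution that, after whitening, satisfies a $T_2$ transportation inequality. That inequality implies a Poincar\'e inequality and sub-Gaussian tails \cite{OV}. So, under Assumption \ref{as:reg}, our theorems give their rate $e^{-\Omega(\Delta^2)}$ in polynomial time, with $\widetilde O(d^{K-k+1})$ samples in place of their $\widetilde O(d)$.

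\subsection{Sharpness of the conditions}

The separation in Theorem \ref{thm:full} has the right order in the constant $\kappa$ of Assumption \ref{as:conn}, even for methods with unlimited time and data.

\begin{proposition}\label{prop:sharp}
There are absolute constants $A,c>0$ with the following property. Whenever $4\le\Delta^2\le c\kappa$, there are two models with $K=d=2$, $r=1$ and separation $\Delta$ that satisfy Assumptions \ref{as:model}--\ref{as:reg}, such that every estimator has $\E\mathcal M(\hat{\mathbf y},\mathbf y)\ge\frac14(1-n^{-1/2})$ under one of them.
\end{proposition}

We prove no lower bound on the sample size, but known results for Gaussians apply. For two symmetric Gaussians and $r=d$, it is conjectured in \cite{DDW} that polynomial time requires about $d^2$ samples; see \cite{MW} for a low-degree lower bound. There are also mixtures of $K$ collinear Gaussians with a common covariance whose first $2K-1$ moments are those of a single Gaussian \cite{DKS}. For such hidden directions, lower bounds against restricted classes of algorithms point to a cost of about $d^K$ samples \cite{MW,DH}. Thus for $k=1$ and translated clusters, our exponent is the one believed to be optimal already for Gaussians. We make no optimality claim about the exponent when $k\ge2$.

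\section{Proof sketch of Theorems \ref{thm:full} and \ref{thm:general}}\label{sec:sketch}

Step 1 loses only a constant factor in the separation, because the discarded directions have variance at the noise level. Steps 3 and 4 turn any classifier with a small constant error into one that satisfies \eqref{eq:main}. The main work is in Step 2.

\paragraph{First phase (a spectral gap).}
Let $M=\Cov(\psi,\phi)$. A unit combination of the entries of $\phi$ has Dirichlet energy $O(1)$, so its within-cluster variance is $O(\kappa)$. The variation inside the clusters therefore contributes $O(\sqrt\kappa)$ to $M$, whatever the factor distribution is. On the other hand, there is a direction in which the centroids take at most $s$ values. A polynomial of degree $s+1$ with critical points at these values has small energy but is not constant across the clusters. It contributes a singular value of order at least $\lambda^{-1/2}\gg\sqrt\kappa$. For $s=2$ such cubics reveal all the clusters at once. For $s>2$ they reveal at least one split, and we recurse.

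\paragraph{Second phase (fewer samples than polynomials).}
The space $\cP_{s+1}$ has dimension about $q^{s+1}$, so $q^s$ samples are too few to estimate $M$. Two facts make this unnecessary. The Dirichlet energy involves only the partial derivatives, which lie in a space of dimension about $q^s$. Also, we need only $MM^\top$. The product of two independent errors in $M$ has norm about
\[
\sqrt{q^{s-1}/n}\cdot\sqrt{q^{s+1}/n}=q^s/n .
\]
The penalty $\lambda\hat N$ controls the higher moments of all the polynomials involved. It removes the need for anti-concentration, and it absorbs the points misplaced by earlier splits.

\section{Conclusion}

For regular and well-separated mixtures with finitely many light-tailed clusters, a Poincar\'e inequality is enough to separate factors from clusters in polynomial time. Neither the strength nor the distribution of the factors has to be known. For two clusters the required separation has the optimal order under our assumptions, and the sample size matches the conjectured Gaussian limit. We have not optimized the powers of $\kappa$ and $\log n$ hidden in the sample size, or the power of $\kappa$ in Theorem \ref{thm:general}, which grows quickly with $K$. The best exponent for $k\ge2$ and the treatment of very unequal separations remain open.

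\begin{thebibliography}{99}\small
\bibitem{AFW} E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.}, 2022.
\bibitem{BK} A. Bakshi and P. Kothari. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970, 2020.
\bibitem{BKRTV} A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. \emph{FOCS}, 2024.
\bibitem{BV} S. C. Brubaker and S. Vempala. Isotropic PCA and affine-invariant clustering. \emph{FOCS}, 2008.
\bibitem{CB} V. Cabannes and F. Bach. The Galerkin method beats graph-based approaches for spectral algorithms. \emph{AISTATS}, 2024.
\bibitem{CV} X. Cao and S. Vempala. Contrastive moments: unsupervised halfspace learning in polynomial time. \emph{NeurIPS}, 2023.
\bibitem{CZ} X. Chen and A. Y. Zhang. Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402, 2021.
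\bibitem{CFP} T. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2019.
\bibitem{DDW} D. Davis, M. D\'iaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DH} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
\bibitem{GHH} N. Garc\'ia Trillos, F. Hoffmann and B. Hosseini. Geometric structure of graph Laplacian embeddings. \emph{J. Mach. Learn. Res.}, 2021.
\bibitem{HG} C. Huang and Y. Gu. Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580, 2025.
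\bibitem{KSV} R. Kannan, H. Salmasian and S. Vempala. The spectral method for general mixture models. \emph{SIAM J. Comput.}, 2008.
\bibitem{KMNPSW} T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.}, 2004.
\bibitem{Kl} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem{KLV} F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint, 2024.
\bibitem{KSS} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem{LL} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem{LYZZ} Y. Liu, L. Yu, P. Zhao and W. Zhou. High-dimensional factor and clustering analysis via projected and truncated sample covariance matrix. arXiv:2612.07692, 2026.
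\bibitem{MW} C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\bibitem{PBLRS} L. Pillaud-Vivien, F. Bach, T. Leli\`evre, A. Rudi and G. Stoltz. Statistical estimation of the Poincar\'e constant and application to sampling multimodal distributions. \emph{AISTATS}, 2020.
\bibitem{TJF} S. Tang, S. Jana and J. Fan. Factor adjusted spectral clustering for mixture models. arXiv:2408.12564, 2024.
\bibitem{Tr} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{WYD} K. Wang, Y. Yan and M. D\'iaz. Efficient clustering for stretched mixtures: landscape and optimality. \emph{NeurIPS}, 2020.
\end{thebibliography}

\newpage
\begin{center}\large\bf Supplementary material\end{center}
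\appendix

\section{Proof details of Theorems \ref{thm:full} and \ref{thm:general}}\label{app:main}

\subsection{Conventions and main lemmas}

Put $\ell=\log n$, and let $s_*=2$ in the setting of Theorem \ref{thm:full}. Implied constants do not depend on $C_0$. We first choose $C_0$ large, and then the constant $C$ of the theorems. Let $\lambda_*$ be the smallest value of $\lambda$ used by the algorithm, and put
\[
\eps=\ell^{-7}\lambda_*^{10}.
\]
The number $1/\lambda_*$ is a fixed power of $C_0\kappa$. So the sample size condition ensures that each of the finitely many quantities of the form $(\kappa\ell/\lambda_*)^{O(1)}\sqrt{(d+q^{s_*})/m}$ below is at most $\eps$.

``With high probability'' means with probability $1-O(n^{-19})$, conditionally on the earlier batches. We use $O(\ell)$ such events and work on their intersection.

Let $\Gamma_R$, $S$ and $N$ be the population versions of $\hat\Gamma_R$, $\hat S$ and $\hat N$:
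\[
\Gamma_R(g,h)=\PP(z\in R)^2\Cov(g,h\mid z\in R),\quad S(p)=\sum_{j\ge1}\E\|\nabla^jp\|_\rF^2,\quad N(p)=\Var p+S(p).
\]
We write $\E_a$ and $\Var_a$ for the mean and variance given $y=a$.

Write $W^{-1/2}GW^{-1/2}=U\Theta U^\top$, with $U^\top U=I_k$ and $\Theta$ diagonal. Put
\[
F=W^{-1/2}U\Theta^{-1/2},\qquad \xi_a=F^\top(\mu_a-\E x)\in\R^k .
\]
Assumption \ref{as:reg} gives $(\Delta^2/A)I\preceq\Theta\preceq A^2\Delta^2I$. Hence
\begin{equation}\label{eq:xi}
\E\xi_y=0,\quad\Cov\xi_y=I_k,\quad\|\xi_a\|\le\sqrt A,\quad\|\xi_a-\xi_b\|\ge\frac1A\ \ (a\ne b),\quad F^\top WF\preceq\frac A{\Delta^2}I .
\end{equation}

The following four lemmas are proved in Appendix \ref{app:tech}.

\begin{lemma}[Concentration]\label{lem:conc}
Let $X\in\R^{d_1}$ and $Y\in\R^{d_2}$ be random vectors, possibly dependent, with $d_1\le m$ and $d_2\le n^2$. Suppose that $\|u^\top X\|_{L^t}\le\beta_1t^h$ and $\|v^\top Y\|_{L^t}\le\beta_2t^h$ for all unit $u,v$ and all $t\ge2$, where $h\le A+1$. Then, with high probability, the average of $m$ or $2m$ independent copies of $XY^\top$ is within
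\[
C\beta_1\beta_2\,\ell^{2h+1}\sqrt{(d_1+d_2)/m}
\]
of its mean in operator norm.
\end{lemma}

\begin{lemma}[Reduction]\label{lem:pca}
With high probability, $\|T^{-1/2}\hat TT^{-1/2}-I\|\le\eps$. On this event, with Step 1 held fixed:
\begin{enumerate}[label=(\roman*)]
\item $\|\Cov z-I\|\le2\eps$.
\item Every $p\in\cP_{s+1}$ on $\R^q$ satisfies $\Var_ap\le2\kappa\E_a\|\nabla p\|^2$ and $\|p-\E p\|_{L^t}\lesssim(\kappa t)^{s+1}N(p)^{1/2}$ for $t\ge2$.
\item There is an affine map $\zeta:\R^q\to\R^k$ with $\|\nabla\zeta\|\lesssim1$ and $\big\|\|\zeta(z)-\xi_y\|\big\|_{L^t}\lesssim t/\Delta$ for $t\ge2$.
\end{enumerate}
\end{lemma}

We will use (iii) in the following form. If $Q\in\cP_{s+1}$ is a polynomial on $\R^k$ with coefficients $O(1)$, then by Taylor's formula $p=Q\circ\zeta$ satisfies
\begin{equation}\label{eq:lift}
N(p)\lesssim1,\qquad\|p-Q(\xi_y)\|_{L^2}\lesssim\Delta^{-1},\qquad \E_a\|\nabla p\|^2\lesssim\Delta^{-2}\ \text{ whenever }\nabla Q(\xi_a)=0 .
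\end{equation}

\begin{lemma}[Empirical forms]\label{lem:emp}
Fix a region $R$ and a subspace $\mathcal L\subset\cP_{s+1}$ of dimension at most $K$. With high probability:
\begin{enumerate}[label=(\roman*)]
\item $\big|(\hat\E-\E)[\one_R\|\nabla p\|^2]\big|+|\hat S(p)-S(p)|\le\eps S(p)$ for all $p\in\cP_{s+1}$;
\item $|\hat\Gamma_R(g,h)-\Gamma_R(g,h)|\le\eps\sqrt{N(g)N(h)}$ for all $g,h\in\cP_{s_*}$ and for all $g,h\in\mathcal L$, and the same holds with $\R^q$ in place of $R$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
There is $\alpha_*=\alpha_*(A)>0$ such that, if Step 2 returns a classifier with error at most $\alpha_*$, then the output of Step 4 satisfies \eqref{eq:main} with probability $1-O(\ell n^{-19})$.
\end{lemma}

It remains to show that Step 2 has error at most $\alpha_*$.

\subsection{Proof of Theorem \ref{thm:full}}

Here $s=2$, $\lambda=1/(C_0\kappa)$ and $\Delta^{-2}\le\lambda$. By Lemma \ref{lem:emp}(i), every cubic satisfies $\hat D(p)\ge\E\|\nabla p\|^2+\lambda S(p)/2$. So, by Lemma \ref{lem:pca}(ii), for every unit vector $u$ the cubic $p=u^\top\phi$ satisfies
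\begin{equation}\label{eq:unit}
\E\Var(p\mid y)\le2\kappa,\qquad S(p)\le2/\lambda .
\end{equation}

\paragraph{Step 1: cubics that reproduce the labels.}
Since $k=K-1$, the $K\times K$ matrix with rows $\sqrt{\pi_a}(1,\xi_a^\top)$ is orthogonal. Thus the affine functions $b_a(\xi)=\pi_a(1+\xi_a^\top\xi)$ satisfy $b_a(\xi_{a'})=\one\{a=a'\}$. The cubic $Q_a=3b_a^2-2b_a^3$ takes the same values at the centroids, and its gradient vanishes at all of them. For a unit vector $v\in\R^k$, put $p_v=\sum_a(v^\top\xi_a)\,Q_a\circ\zeta$. Apply \eqref{eq:lift} and Lemma \ref{lem:emp}, with $\mathcal L$ the span of the $Q_a\circ\zeta$. This gives
\[
\|p_v-v^\top\xi_y\|_{L^2}\lesssim\Delta^{-1},\qquad\hat D(p_v)\lesssim\Delta^{-2}+\lambda\lesssim\lambda .
\]
Up to an additive constant, $p_v=u^\top\phi$ with $\|u\|\lesssim\sqrt\lambda$, and $v^\top\Cov(\xi_y,\phi)u\ge1/2$. Therefore
\begin{equation}\label{eq:signal}
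\sigma_k\big(\Cov(\xi_y,\phi)\big)\gtrsim\lambda^{-1/2}.
\end{equation}

\paragraph{Step 2: the population gap.}
Let $J=\Cov(z,\xi_y)$, so that $\E[z\mid y]=\E z+J\xi_y$. By Lemma \ref{lem:pca}(iii), the best affine predictor of $\xi_y$ from $z$ has mean squared error $O(\Delta^{-2})$. That is, $J^\top(\Cov z)^{-1}J\succeq(1-C\Delta^{-2})I$. Together with Lemma \ref{lem:pca}(i) and $\Cov z=JJ^\top+\E\Cov(z\mid y)$, this yields
\begin{equation}\label{eq:J}
\sigma_k(J)^2\ge1-C\lambda,\qquad \E\Var(w^\top z\mid y)\lesssim\lambda\quad\text{for unit }w\in\operatorname{range}(J).
\end{equation}
Let $M=\Cov(z,\phi)$. Then
\[
M=J\Cov(\xi_y,\phi)+\E\Cov(z,\phi\mid y).
\]
The last matrix has norm $O(\sqrt\kappa)$ by \eqref{eq:unit} and the Cauchy--Schwarz inequality. For large $C_0$, \eqref{eq:signal} and \eqref{eq:J} give
\begin{equation}\label{eq:gap}
\sigma_k(M)^2\gtrsim1/\lambda,\qquad\|M^\top w\|^2\lesssim\kappa\quad\text{for unit }w\perp\operatorname{range}(J).
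\end{equation}

\paragraph{Step 3: the variance of a cubic.}
When the clusters have different shapes, the cluster means of a cubic can be far apart. We claim that nevertheless
\begin{equation}\label{eq:varcubic}
\Var p\lesssim\kappa q\,S(p)\qquad\text{for all }p\in\cP_3 .
\end{equation}
Assume $S(p)=1$. Let $\nu_a=\E_az$, $W_a=\Cov(z\mid y=a)$ and $\tilde z=z-\nu_a$. Then $\|W_a\|\lesssim1$ and $\|\nu_a-\nu_b\|\lesssim1$. Taylor's formula gives
\[
\E_ap=p(\nu_a)+\frac12\langle\nabla^2p(\nu_a),W_a\rangle+\frac16\sum_{i=1}^q\E_a\big[\tilde z_i\;\tilde z^\top(\nabla^2\partial_ip)\tilde z\big].
\]
Since $\nabla^2p(\nu_a)=\E_a\nabla^2p$ has Frobenius norm $O(1)$, the second term is $O(\sqrt q)$. By Lemma \ref{lem:pca}(ii), the quadratic $\tilde z^\top(\nabla^2\partial_ip)\tilde z$ has conditional variance $O(\kappa\|\nabla^2\partial_ip\|_\rF^2)$. As $\E_a\tilde z_i=0$, the third term is at most $C\sqrt\kappa\sum_i\|\nabla^2\partial_ip\|_\rF\lesssim\sqrt{\kappa q}$ in absolute value. Finally, $\partial_ip(\nu_a)=\E_a\partial_ip-\frac12\langle\nabla^2\partial_ip,W_a\rangle$, so $\|\nabla p(\nu_a)\|\lesssim\sqrt q$. Another Taylor expansion gives $|p(\nu_a)-p(\nu_b)|\lesssim\sqrt q$. Thus $|\E_ap-\E_bp|\lesssim\sqrt{\kappa q}$. The within-cluster variance is $O(\kappa)$, and \eqref{eq:varcubic} follows.

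\paragraph{Step 4: sampling error.}
Put $E_i=\hat M_i-M$. Let $\Pi$ be the orthogonal projection onto the span of the rows of $M$ and the vectors $\E_a\phi-\E\phi$. Its rank is at most $q+K$. For a unit vector $u$, \eqref{eq:unit} and \eqref{eq:varcubic} give $N(u^\top\phi)\lesssim\kappa q/\lambda$. If $\Pi u=0$, then all cluster means of $u^\top\phi$ agree, and \eqref{eq:unit} gives the better bound $N(u^\top\phi)\lesssim1/\lambda$.

Apply Lemma \ref{lem:conc} to the differences of paired observations, with the moments from Lemma \ref{lem:pca}(ii). We obtain
\[
\|E_i\Pi\|\le(\ell/\lambda)^{O(1)}\sqrt q\,\sqrt{q/m}\le\eps,\qquad
\|E_2(I-\Pi)\|\le(\ell/\lambda)^{O(1)}\sqrt{q^3/m}.
\]
Now condition on $E_2$, and let $\Pi'$ be the projection onto the row space of $E_2(I-\Pi)$. It has rank at most $q$, and $\Pi\Pi'=0$. Since $E_1$ is independent of $E_2$, Lemma \ref{lem:conc} gives $\|E_1\Pi'\|\le(\ell/\lambda)^{O(1)}\sqrt{q/m}$. Hence
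\[
\|E_1(I-\Pi)E_2^\top\|\le\|E_1\Pi'\|\,\|E_2(I-\Pi)\|\le(\ell/\lambda)^{O(1)}q^2/m\le\eps .
\]
Because $M=M\Pi$, every unit vector $w$ satisfies
\[
\big|w^\top\hat Hw-\|M^\top w\|^2\big|\le2\eps\|M^\top w\|+2\eps .
\]
In particular,
\begin{equation}\label{eq:sandwich}
\tfrac12MM^\top\preceq\hat H+I\preceq2MM^\top+2I .
\end{equation}

\paragraph{Step 5: the embedding.}
By \eqref{eq:gap} and \eqref{eq:sandwich}, the matrix $\hat H+I$ is positive semidefinite and $\lambda_k(\hat H+I)\gtrsim1/\lambda$. For a unit vector $w\perp\operatorname{range}(J)$,
\[
\lambda_k(\hat H+I)\,\|\hat O^\top w\|^2\le w^\top(\hat H+I)w\lesssim\kappa .
\]
So the largest principal angle between the $k$-dimensional ranges of $\hat O$ and $J$ has squared sine $O(\kappa\lambda)$. By \eqref{eq:xi} and \eqref{eq:J}, the points $\hat O^\top\nu_a$ are at mutual distances $\gtrsim1$, and $\E\|\hat O^\top(z-\nu_y)\|^2\lesssim\kappa\lambda$.

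By Lemma \ref{lem:conc}, the same bound holds for the average over the $K$-means batch, and every cluster makes up at least $1/(2A)$ of that batch. The fitted centers thus have average cost $O(\kappa\lambda)$. Averaging the triangle inequality over cluster $a$ shows that some fitted center lies within $O(\sqrt{\kappa\lambda})$ of $\hat O^\top\nu_a$. For large $C_0$ this matches centers and clusters one to one. By Chebyshev's inequality the nearest-center rule has error $O(\kappa\lambda)=O(1/C_0)\le\alpha_*$. Lemma \ref{lem:refine} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:general}}

We need two facts about the points $\xi_a$.

\begin{lemma}\label{lem:alg}
Suppose that $\pi_a\ge1/A$ and that $\xi_1,\dots,\xi_K\in\R^k$ satisfy \eqref{eq:xi}.
\begin{enumerate}[label=(\roman*)]
\item For each $h\in\R^K$ there is $Q\in\cP_{s-1}$ with coefficients $O(\|h\|)$ and $Q(\xi_a)=h_a$ for all $a$.
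\item For each $\cI\subseteq[K]$ with $|\cI|\ge2$ there is $Q\in\cP_{s+1}$ with coefficients $O(1)$ such that $\nabla Q(\xi_a)=0$ for all $a\in\cI$ and $\max_{a,b\in\cI}|Q(\xi_a)-Q(\xi_b)|\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V_j\subseteq\R^K$ be the image of $\cP_j$ under evaluation at the points. Then $\dim V_1=k+1$. If $V_{j+1}=V_j$, then $V_j$ is closed under multiplication by the coordinates. It then contains the values of all polynomials, so $V_j=\R^K$ because the points are distinct. Hence $\dim V_j\ge\min(K,k+j)$, and $V_{s-1}=\R^K$. The admissible weights and points form a compact set, so the $K$th singular value of the evaluation map is bounded below.

(ii) We first find a unit vector $w$ such that the numbers $w^\top\xi_a$, $a\in\cI$, take at most $s$ values and have range at least $1/A$. If $|\cI|\le s$, take the direction joining two of these points. Otherwise, take $|\cI|-s+1$ points from $\cI$ together with all points outside $\cI$. These are $k$ points of $\R^k$, so they lie on a hyperplane; let $w$ be its unit normal. At most $s$ values occur on $\cI$, and every value that occurs on $[K]$ occurs on $\cI$. Since $\Var(w^\top\xi_y)=1$, the range is at least $2$.

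Let $t_1<\dots<t_{s'}$ be the values, and put
\[
Q(\xi)=\int_0^{w^\top\xi}\prod_{i=1}^{s'}(t-t_i)\,dt .
\]
Its gradient vanishes at each $\xi_a$ with $a\in\cI$. Some interval $(t_i,t_{i+1})$ has length at least $1/(As)$. The integrand has a constant sign there and has absolute value $\gtrsim1$ on the middle half. This gives the last claim.
\end{proof}

\paragraph{A bound on the variance.}
On the event of Lemma \ref{lem:emp},
\begin{equation}\label{eq:NN}
N(p)\lesssim\kappa\hat N(p)\qquad\text{for all }p\in\cP_{s+1}.
\end{equation}
If $s_*=s+1$, this is immediate from that lemma. If $e$ is independent of $y$, then cluster $b$ is the translate of cluster $a$ by a vector $v\in\R^q$ with $\|v\|\lesssim1$. Hence
\[
|\E_bp-\E_ap|=\Big|\sum_{j\ge1}\frac1{j!}\langle\E_a\nabla^jp,v^{\otimes j}\rangle\Big|\lesssim S(p)^{1/2}.
\]
Together with Lemma \ref{lem:pca}(ii), this gives $N(p)\lesssim\kappa S(p)\lesssim\kappa\hat S(p)$.

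\paragraph{The induction.}
We show that after round $j$ the cells $R$ correspond to a partition of $[K]$ into $j+1$ nonempty sets $\cI(R)$, and that
\[
\alpha_j:=\sum_R\PP\big(z\in R,\ y\notin\cI(R)\big)\lesssim(\lambda^{(j)})^{1/4}.
\]
At the start there is one cell and $\alpha_0=0$. Fix a round $j$ and write $\lambda=\lambda^{(j)}$. By the choice of the parameters, $\kappa^{2s+2}\le1/\lambda$, $\Delta^{-1}\le\lambda^{10}$ and $\alpha_{j-1}\lesssim\lambda^{25K}$. Also, $\lambda$ is as small as we wish when $C_0$ is large.

Fix a cell $R$ and put $\cI=\cI(R)$. Let $\one_\cI=\one\{y\in\cI\}$, and define $\Gamma_\cI$ like $\Gamma_R$ with the event $\{y\in\cI\}$ in place of $\{z\in R\}$. It is a positive semidefinite form on functions of $(z,y)$, and $\Gamma_\cI(g,g)\le\E[\one_\cI g^2]$. The two events differ with probability at most $\alpha_{j-1}$. By H\"older's inequality and Lemma \ref{lem:pca}(ii) with $t=4$, for all $g,h,p\in\cP_{s+1}$,
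\begin{equation}\label{eq:leak}
|\Gamma_R(g,h)-\Gamma_\cI(g,h)|\le\lambda^{10}\sqrt{N(g)N(h)},\qquad
\big|\E[(\one_R-\one_\cI)\|\nabla p\|^2]\big|\le\lambda^{10}S(p).
\end{equation}
Here we used $C\kappa^{2s+2}\sqrt{\alpha_{j-1}}\le\lambda^{10}$.

Let $g=u^\top\psi$ and $p=v^\top\phi$, with $u$ and $v$ unit vectors. Lemma \ref{lem:emp} and \eqref{eq:NN} give $N(g)\lesssim\lambda^{-1}$ and $N(p)\lesssim\kappa/\lambda\le\lambda^{-2}$. Then Lemma \ref{lem:emp} and \eqref{eq:leak} give $\Gamma_\cI(g,g)\le2$ and $\E[\one_\cI\|\nabla p\|^2]\le2$. With Lemma \ref{lem:pca}(ii), we record this as
\begin{equation}\label{eq:unit2}
\Gamma_\cI(g,g)\le2,\qquad \E\big[\one_\cI\,(p-\E[p\mid y])^2\big]\le4\kappa .
\end{equation}

\paragraph{Step 1: sampling error.}
Let $M=\Gamma_\cI(\psi,\phi)$, $M_R=\Gamma_R(\psi,\phi)$ and $E_i=\hat M_i-M_R$. The bounds on $N(g)$ and $N(p)$ give $\|M\|+\|M_R\|\lesssim\lambda^{-3/2}$ and $\|M-M_R\|\lesssim\lambda^8$. These matrices have $O(q^{s-1})$ rows and $O(q^{s+1})$ columns. By Lemma \ref{lem:conc},
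\[
\|E_i\|\le(\ell/\lambda)^{O(1)}\sqrt{q^{s+1}/m},\qquad\|E_i\Pi\|\le(\ell/\lambda)^{O(1)}\sqrt{q^{s-1}/m}
\]
for any projection $\Pi$ of rank $O(q^{s-1})$ that is independent of $E_i$. Taking for $\Pi$ the projection onto the row space of $M_R$, we get $\|E_iM_R^\top\|\le\eps$. Taking $i=1$ and the row space of $E_2$, we get $\|E_1E_2^\top\|\le(\ell/\lambda)^{O(1)}q^s/m\le\eps$. Therefore
\begin{equation}\label{eq:Hclose}
\|\hat H-MM^\top\|\le1 .
\end{equation}

\paragraph{Step 2: the selected cell contains several clusters.}
If $|\cI|=1$, then \eqref{eq:unit2} gives $\|M\|^2\le8\kappa$.

Suppose that $|\cI|\ge2$. Let $Q$ be given by Lemma \ref{lem:alg}(ii), and let $Q_0\in\cP_{s-1}$ interpolate its values at the $\xi_a$, as in Lemma \ref{lem:alg}(i). Put $p=Q\circ\zeta$ and $g=Q_0\circ\zeta$. By \eqref{eq:lift}, \eqref{eq:leak} and Lemma \ref{lem:emp} with $\mathcal L=\operatorname{span}(p)$,
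\[
\Gamma_\cI(g,p)\gtrsim1,\qquad\hat\Gamma_R(g,g)+\lambda\hat N(g)\lesssim1,\qquad\hat D(p)\lesssim\lambda .
\]
Hence $\|M\|^2\gtrsim1/\lambda$.

There are fewer than $K$ cells, so some cell has $|\cI|\ge2$. Since $\kappa\le\lambda^{-1/2}$, \eqref{eq:Hclose} shows that the selected cell has $|\cI|\ge2$. From now on $R$ is that cell.

\paragraph{Step 3: $\hat g$ is nearly constant on each cluster.}
Let $\rho=\lambda_1(\hat H)$, so that $\rho\ge\|M\|^2/2\gtrsim1/\lambda$. Put $v=M^\top\hat u/\rho$. Then $\|v\|\lesssim\sqrt\lambda$, and \eqref{eq:Hclose} gives
\[
\hat u=Mv+O(\lambda)=\Gamma_\cI(\psi,v^\top\phi)+O(\lambda),
\]
where the errors are in Euclidean norm. Define $h\in\R^K$ by $h_a=\E_a[v^\top\phi]-\E[v^\top\phi\mid y\in\cI]$ for $a\in\cI$, and $h_a=0$ otherwise. By \eqref{eq:unit2},
\begin{equation}\label{eq:uh}
\hat u=\Gamma_\cI(\psi,h_y)+O(\sqrt{\kappa\lambda}).
\end{equation}
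By Lemma \ref{lem:alg}(i) and \eqref{eq:lift}, there is $g_h\in\cP_{s-1}$ with $\|g_h-h_y\|_{L^2}\lesssim\|h\|/\Delta$ and $N(g_h)\lesssim\|h\|^2$. Its coordinate vector in the orthonormal basis $\psi$ is
\[
u_h=\hat\Gamma_R(\psi,g_h)+\lambda\hat N(\psi,g_h),
\]
where $\hat N(\cdot,\cdot)$ is the bilinear form of $\hat N$, on the batch that defines $\psi$. By the Cauchy--Schwarz inequality, the second term has norm at most $(\lambda\hat N(g_h))^{1/2}\lesssim\sqrt\lambda\|h\|$. By Lemma \ref{lem:emp}, \eqref{eq:leak} and \eqref{eq:unit2}, the first term is $\Gamma_\cI(\psi,h_y)+O(\lambda\|h\|)$. So \eqref{eq:uh} becomes
\[
\|\hat u-u_h\|\lesssim\sqrt\lambda\,\|h\|+\sqrt{\kappa\lambda}.
\]
Since $h$ is centered on $\cI$, we have $\|u_h\|^2=\hat\Gamma_R(g_h,g_h)+\lambda\hat N(g_h)\asymp\|h\|^2$. As $\|\hat u\|=1$, it follows that $\|h\|\asymp1$ and $\|\hat u-u_h\|^2\lesssim\kappa\lambda$. By \eqref{eq:unit2} again, after adding a constant to $\hat g$,
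\begin{equation}\label{eq:const}
\E\big[\one_\cI\,(\hat g-h_y)^2\big]\lesssim\kappa\lambda\le\tau^4,\qquad\tau:=\lambda^{1/8}.
\end{equation}
Moreover, the values $h_a$, $a\in\cI$, have range $\gtrsim1$.

\paragraph{Step 4: the split.}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical and true masses of $R\cap\{\hat g\in Z\}$ differ by at most $\eps$, uniformly over intervals $Z$. Two consecutive values among the $h_a$, $a\in\cI$, are at distance $\gtrsim1$. By \eqref{eq:const}, their midpoint is a feasible threshold, and its slab has mass $O(\tau^4)$. So the slab around the chosen threshold $t$ also has mass $O(\tau^4)$.

If $|t-h_a|\le\tau/2$ for some $a\in\cI$, then by \eqref{eq:const} this slab would have mass at least $1/A-O(\tau^2)$, a contradiction. Hence $|t-h_a|>\tau/2$ for all $a\in\cI$. Assign each $a\in\cI$ to the side of $t$ on which $h_a$ lies. By Chebyshev's inequality,
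\[
\alpha_j\le\alpha_{j-1}+O(\tau^2)\lesssim\lambda^{1/4}.
\]
Each new cell has mass at least $1/(2A)-\eps>\alpha_j$, so it receives at least one cluster. This completes the induction.

After $K-1$ rounds every set $\cI(R)$ is a singleton, and the error is at most $\alpha_{K-1}\le\alpha_*$ for large $C_0$. Lemma \ref{lem:refine} completes the proof. \qed

\section{Technical results}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:poincare}}

Part (a) of Assumption \ref{as:conn} is immediate. For (b) we use a standard moment argument, first conditionally on $y=a$. Let $g$ be a polynomial with median zero. Then $h=\operatorname{sign}(g)|g|^{t/2}$ has median zero, so $\E h^2\le2\Var h$. The Poincar\'e and H\"older inequalities give
\[
\E|g|^t\le\frac{\kappa_0t^2}2\,\E\big[|g|^{t-2}\|\nabla g\|^2\big]\le\frac{\kappa_0t^2}2\,\|g\|_{L^t}^{t-2}\sum_i\|\partial_ig\|_{L^t}^2 .
\]
All moments are finite, because a Poincar\'e inequality implies exponential tails. A median of a general $g$ is at most $\sqrt2\|g\|_{L^2}$ in absolute value. Hence every polynomial satisfies
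\begin{equation}\label{eq:mom}
\|g\|_{L^t}^2\le4\|g\|_{L^2}^2+\kappa_0t^2\sum_i\|\partial_ig\|_{L^t}^2 .
\end{equation}
Induction on the degree gives $\|g\|_{L^t}^2\le4(\kappa_0t^2)^{s+1}\sum_{j\ge0}\E_a\|\nabla^jg\|_\rF^2$ for $g\in\cP_{s+1}$. The $L^t$ norm under the mixture is at most the largest conditional norm, and $\E_a\le A\,\E$ on nonnegative functions. Taking $g=p-\E p$ proves (b), since $4A\kappa_0^{s+1}\le(2A\kappa_0)^{2s+2}$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}

By Minkowski's inequality, $\|X\|$ has $L^t$ norm at most $\beta_1t^h\sqrt{d_1}$, and similarly for $Y$. Markov's inequality with $t=100\ell$ shows that the event
\[
\mathcal E=\big\{\|X\|\le C\beta_1\ell^h\sqrt{d_1},\ \ \|Y\|\le C\beta_2\ell^h\sqrt{d_2}\big\}
\]
fails with probability at most $2n^{-100}$. So we may replace $XY^\top$ by $Z=XY^\top\one_{\mathcal E}$. By H\"older's inequality this changes the mean by $O(\beta_1\beta_2n^{-50})$. The fourth moments give $\|\E ZZ^\top\|\lesssim\beta_1^2\beta_2^2d_2$ and $\|\E Z^\top Z\|\lesssim\beta_1^2\beta_2^2d_1$.

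The matrix Bernstein inequality \cite[Theorem 1.6]{Tr} states the following. Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le b$, and suppose that $\sum_i\E Z_iZ_i^\top$ and $\sum_i\E Z_i^\top Z_i$ have norm at most $v$. Then
\[
\PP\Big(\Big\|\sum_iZ_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).
\]
Applied to copies of $Z-\E Z$, it bounds the deviation of the average, with high probability, by
\[
C\beta_1\beta_2\Big(\sqrt{\ell(d_1+d_2)/m}+\ell^{2h+1}\sqrt{d_1d_2}/m\Big).
\]
Since $d_1\le m$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:pca}}

By Assumption \ref{as:model}(a) and (c), every unit projection of $T^{-1/2}(x-\E x)$ has $L^t$ norm $O(t)$. Lemma \ref{lem:conc} gives the bound on $\hat T$, and (i) follows.

We have $z=LT^{-1/2}x$ for a matrix $L$ with $LL^\top=\Cov z\preceq2I$. Composing $p$ with $L$ multiplies $\|\nabla^jp\|_\rF^2$ by at most $2^j$. So Assumption \ref{as:conn} gives (ii).

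For (iii), let $P=\hat V\hat V^\top$ and $\zeta=F^\top P(x-\E x)$, which is an affine function of $z$. If $q=d$, then $P=I$. Otherwise, Weyl's inequality and Assumption \ref{as:model}(b) give
\[
\lambda_{q+1}(\hat T)\le2\lambda_{q+1}(T)\le2\lambda_{r+1}(W)\le2A\lambda_d(W).
\]
So for each column $w$ of $F$, by \eqref{eq:xi},
\[
\Var\big(w^\top(I-P)x\big)\le2w^\top(I-P)\hat T(I-P)w\le4A\lambda_d(W)\|w\|^2\le4A\,w^\top Ww\lesssim\Delta^{-2}.
\]
Hence $\zeta-\xi_y=F^\top e-F^\top(I-P)(x-\E x)$ has $L^2$ norm $O(1/\Delta)$. It is the sum of a linear function of $e$ and a function of $y$. These two are orthogonal, so each has $L^2$ norm $O(1/\Delta)$. Assumption \ref{as:model}(c) and (a) then give the $L^t$ bound. Finally, $\|\Cov\zeta\|\lesssim1$ and $\Cov z\succeq I/2$, so $\|\nabla\zeta\|\lesssim1$. \qed

\subsection{Proof of Lemma \ref{lem:emp}}

Let $X$ list a basis of $\cP_s$ that is orthonormal for the form $\E g^2+S(g)$. Its dimension is at most $(q+1)^s\le m$. By Lemma \ref{lem:pca}(ii), its unit projections have $L^t$ norm $O((\kappa t)^{s+1})$. Lemma \ref{lem:conc}, applied to $\one_RX$ and $X$, gives
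\[
\big|(\hat\E-\E)[\one_Rg^2]\big|\le\frac\eps{s+2}\big(\E g^2+S(g)\big)\qquad\text{for all }g\in\cP_s,
\]
and likewise without $\one_R$. For $p\in\cP_{s+1}$ and $1\le j\le s+1$, each entry $g$ of $\nabla^jp$ lies in $\cP_s$. The sum of $\E g^2+S(g)$ over these entries is at most $S(p)$. This proves (i).

For (ii), take an $N$-orthonormal basis $\chi$ of $\cP_{s_*}$, or of $\mathcal L$, modulo constants. Apply Lemma \ref{lem:conc} with
\[
X=Y=\one_R(z)\one_R(z')\big(\chi(z)-\chi(z')\big)/\sqrt2,
\]
where $z'$ is an independent copy of $z$. \qed

\subsection{Proof of Lemma \ref{lem:refine}}

Relabel the clusters so that the best permutation is the identity. Assumption \ref{as:model}(c) implies
\begin{equation}\label{eq:tail}
\PP\big(|v^\top e|\ge u\big)\le C\exp\big(-cu/\sqrt{v^\top Wv}\big)\qquad(u>0).
\end{equation}
Given $\hat T$, Steps 3 and 4 are affine equivariant, so we may choose convenient coordinates.

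\paragraph{Step 3 of the algorithm.}
Use coordinates in which $\E x=0$ and $T=I$. For $a\ne b$ put $v=\mu_b-\mu_a$. By Assumption \ref{as:reg}, $\|v\|\asymp1$ and $v^\top Wv\lesssim\Delta^{-2}$. Also $W\preceq I$.

Suppose that the current classifier $\tilde c$ has error $\alpha\le\alpha_*$. By the Cauchy--Schwarz inequality,
\[
\big\|\E[(x-\mu_a)\one\{\tilde c=a\}]\big\|=\big\|\E[(x-\mu_a)(\one\{\tilde c=a\}-\one\{y=a\})]\big\|\lesssim\sqrt\alpha .
\]
Lemma \ref{lem:conc} then gives $\|\hat\mu_a-\mu_a\|\lesssim\sqrt\alpha+\eps$. Hence $\hat v=\hat T^{-1}(\hat\mu_b-\hat\mu_a)$ satisfies $\|\hat v-v\|\lesssim\sqrt\alpha+\eps$. A point of cluster $a$ prefers $b$ to $a$ only if
\[
\hat v^\top e\ge\|v\|^2/2-O(\sqrt\alpha+\eps)\ge c .
\]
By \eqref{eq:tail}, the new error is at most
\[
C\exp\Big(-\frac c{\Delta^{-1}+\sqrt\alpha+\eps}\Big)\le\max\{\alpha^2,\ Ce^{-c'\Delta},\ n^{-20}\}\le\alpha_*,
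\]
provided that $\alpha_*$ is small and $\Delta$ and $n$ are large. After $\lceil\ell\rceil$ iterations, $\alpha\le\max\{Ce^{-c'\Delta},n^{-20}\}$.

\paragraph{Step 4 of the algorithm.}
Now use coordinates in which $W=I$. If $\alpha\le n^{-20}$, then with high probability the last batch is labeled without error, and we put $\tilde y=y$. Otherwise we put $\tilde y=\tilde c(x)$. In both cases $\PP(\tilde y\ne y)\le Ce^{-c'\Delta}$.

Let $\tilde e=x-\mu_{\tilde y}=e+(\mu_y-\mu_{\tilde y})$. The length of $\mu_y-\mu_{\tilde y}$ has $L^t$ norm at most $C\Delta e^{-c'\Delta/t}\lesssim t$. So the unit projections of $\tilde e$ have $L^t$ norm $O(t)$, and
\[
\|\E\tilde e\tilde e^\top-I\|+\|\E[\tilde e\one\{\tilde y=a\}]\|\lesssim\Delta e^{-c'\Delta/2}.
\]
With $\hat\pi_a$ the empirical class proportions,
\[
\hat\mu_a-\mu_a=\hat\E[\tilde e\one\{\tilde y=a\}]/\hat\pi_a,\qquad
\hat W=\hat\E\tilde e\tilde e^\top-\sum_a\hat\pi_a(\hat\mu_a-\mu_a)(\hat\mu_a-\mu_a)^\top .
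\]
Lemma \ref{lem:conc} gives $\|\hat\mu_a-\mu_a\|+\|\hat W-I\|\lesssim\gamma$, where $\gamma=\eps+\Delta e^{-c'\Delta/2}$.

Put $v=\mu_b-\mu_a$ and $\hat v=\hat W^{-1}(\hat\mu_b-\hat\mu_a)$. Then $\|v\|=\Delta_{ab}$ and $\|\hat v-v\|\lesssim\gamma\Delta$. A new point of cluster $a$ prefers $b$ to $a$ only if
\begin{equation}\label{eq:final}
v^\top e+(\hat v-v)^\top e\ge\Delta_{ab}^2/2-C\gamma\Delta^2 .
\end{equation}
Suppose first that $\Delta\le\ell^2$. Since $\eps\le\ell^{-7}$ and $\Delta$ is large, $\gamma\Delta^3$ is smaller than any prescribed constant. Then $C\gamma\Delta^2\le1/2$, and \eqref{eq:tail} gives $\PP((\hat v-v)^\top e>1/2)\le e^{-\Delta^2}/K^2$. Summing over the pairs, $\err(\hat c)\le\Fis+e^{-\Delta^2}$.

If instead $\Delta>\ell^2$, then \eqref{eq:final} forces $\hat v^\top e\ge\Delta^2/4$, while $\|\hat v\|\lesssim\Delta$. By \eqref{eq:tail}, $\err(\hat c)\le Ce^{-c\Delta}\le n^{-10}$. \qed

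\section{Proofs of Corollaries \ref{cor:factor} and \ref{cor:lc} and of Proposition \ref{prop:sharp}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:factor}]
Here $W=BB^\top+\Sigma_\epsilon$, so Weyl's inequality gives Assumption \ref{as:model}(b). Let $\kappa_0\ge1$ bound the Poincar\'e constants. The Poincar\'e inequality tensorizes, so for every locally Lipschitz $g$,
\[
\Var_ag(x)\le\kappa_0\E_a[\nabla g^\top W\nabla g]\le\kappa_0\E_a[\nabla g^\top T\nabla g].
\]
Lemma \ref{lem:poincare} gives Assumption \ref{as:conn}. Inequality \eqref{eq:mom}, applied to linear functions of $W^{-1/2}e$, gives Assumption \ref{as:model}(c).

For (a), use $\Delta_{ab}^2\ge(v^\top(\mu_a-\mu_b))^2/v^\top Wv$ with $v=(I-P_B)(\mu_a-\mu_b)$.

For (b), put $v=W^{-1}(\mu_b-\mu_a)$ and $\beta=\max_{a,b}\|\mu_a-\mu_b\|/\sigma_r(B)$. Then $\|B^\top v\|\le\beta$ and $\sigma^2\|v\|^2\le\Delta_{ab}^2$. By \eqref{eq:mom}, the term $v^\top Bf$ exceeds $\sqrt\beta\Delta_{ab}^2$ with conditional probability at most $C\exp(-c\Delta^2/\sqrt\beta)$. The Gaussian term $\sigma v^\top\eta$ exceeds $(\frac12-\sqrt\beta)\Delta_{ab}^2-1$ with probability at most $\exp(-(1-o(1))\Delta^2/8)$.
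\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lc}]
Klartag \cite{Kl} proved that a log-concave law on $\R^d$ with covariance $\Sigma$ has Poincar\'e constant at most $C\log(2d)\|\Sigma\|$, where $C$ is absolute. Given $y=a$, the covariance of $T^{-1/2}x$ is at most $I/\pi_a$. So Lemma \ref{lem:poincare} gives Assumption \ref{as:conn} with $\kappa\asymp\log(2d)$. A centered log-concave variable $X$ satisfies $\|X\|_{L^t}\le Ct\|X\|_{L^2}$, which gives Assumption \ref{as:model}(c) after enlarging $A$. Now apply Theorems \ref{thm:full} and \ref{thm:general} with $r=d$, and use $\Fis\le Ce^{-c\Delta}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\sigma=2/\Delta\le1$ and $x=(Y_1,Y_2)+\sigma\eta$, where $Y_1,Y_2$ are random signs and $\eta\sim\mathcal N(0,I_2)$, all independent. In the first model $Y_1$ is the label and $Y_2$ is the factor. In the second model the roles are exchanged. Both have separation $\Delta$ and satisfy Assumptions \ref{as:model} and \ref{as:reg} with an absolute $A$. Since $T=(1+\sigma^2)I$, whitening affects only absolute constants.

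Gaussian hypercontractivity on each of the four components gives $\|p\|_{L^t}\le2t^{3/2}\|p\|_{L^2}$ for cubics, which implies Assumption \ref{as:conn}(b). For part (a), condition on $Y_1$ and put $\bar p(u)=\E\,p((Y_1,u)+\sigma\eta)$. This is a cubic in $u$, so
\[
\bar p(1)-\bar p(-1)=\bar p'(1)+\bar p'(-1)-\tfrac13\big(\bar p''(1)-\bar p''(-1)\big).
\]
Gaussian integration by parts gives $\bar p''(u)=\sigma^{-1}\E[\eta_2\,\partial_2p((Y_1,u)+\sigma\eta)]$. Hence $(\bar p(1)-\bar p(-1))^2\lesssim\sigma^{-2}\E[\|\nabla p\|^2\mid Y_1]$. Together with the Gaussian Poincar\'e inequality on each component, this proves Assumption \ref{as:conn}(a) whenever $\kappa\ge C\Delta^2$.

The data have the same law in the two models. Let $\mathbf y_1$ and $\mathbf y_2$ be the two label vectors. By the triangle inequality for $\mathcal M$,
\[
\E\mathcal M(\hat{\mathbf y},\mathbf y_1)+\E\mathcal M(\hat{\mathbf y},\mathbf y_2)\ge\E\mathcal M(\mathbf y_1,\mathbf y_2)=\frac12-\frac{\E|\mathbf y_1^\top\mathbf y_2|}{2n}\ge\frac12\big(1-n^{-1/2}\big). \qedhere
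\]
\end{proof}

\end{document}
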